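# Universal Methods without a Norm: Dimension-Free Minimax Rates for Hölder Smooth Stochastic Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Universal gradient methods adapt to the smoothness of the objective and to the noise level, but they must be given a Euclidean norm. We determine the cost of withholding it. We consider convex composite problems on a known bounded domain. The diameter $D$, the $\nu$-Hölder constant $H$ of the gradient and the oracle's variance $\sigma^2$ are measured in a Euclidean norm unknown to the method. We find the minimax error after $N$ oracle calls, in the worst case over domains and dimensions, up to absolute constants, for all $\nu\in[0,1]$ and all noise levels.

For each fixed $\nu>0$, the mini-batch Frank–Wolfe method is optimal among all randomized first-order methods. Acceleration is therefore impossible, and the deterministic and statistical complexities multiply instead of adding. For nonsmooth problems, where Frank–Wolfe can fail, convergence is still possible, and the optimal noiseless rate is $HD/\log N$. It is attained by a new method that uses only linear minimization and harmonic averaging. A version that needs no problem constants attains all these rates, with an extra factor $\log N$ on $\sigma$. The lower bounds hold in dimension $O(N^5)$.

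**Keywords:** convex optimization, stochastic optimization, universal algorithms, affine invariance, preconditioning, Frank–Wolfe method, lower complexity bounds, Hilbert's inequality

## 1 Introduction

**Motivation.** A universal method attains the best rate for every problem class containing its input, without being told the class. Nesterov [21] constructed such methods for deterministic Hölder smooth problems. Rodomanov, Jiang and Stich [23] showed that AdaGrad stepsizes do the same for stochastic problems. Their accelerated method, UniFastSgd, has expected error

$$
O\Big(\frac{HD^{1+\nu}}{N^{(1+3\nu)/2}}+\frac{\sigma D}{\sqrt N}\Big) \tag{1.1}
$$

and needs none of $\nu$, $H$, $\sigma$. Its one remaining parameter is the diameter $D$ of the feasible set in a norm $\|x\|=\langle Bx,x\rangle^{1/2}$.

The number $D$ can be computed once $B$ is chosen, but the matrix $B$ is a real choice. The best $B$ depends on the objective and on the noise, and a poor one can make (1.1) arbitrarily worse. The final step towards universality would be a method that is given only the feasible set and satisfies (1.1) for all $B$ at once.

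This goal is as old as AdaGrad [8, 19], which competes with the best diagonal matrix on a box. Similar results hold for other structured families of matrices on suitable domains [12, 24], and for finite collections of mirror maps [11]. One can also choose the geometry from the feasible set alone [6], at a cost that may grow with the dimension. Minimax rates for known geometries are studied in [5].

The Frank–Wolfe method [10, 16] uses no norm, so its guarantees hold on every domain for all $B$ simultaneously. They are much weaker than (1.1). Its rate is $HD^{1+\nu}/N^\nu$, it need not converge for $\nu=0$ [22], and its mini-batch version takes $O(\epsilon^{-3})$ stochastic gradients on smooth problems [15]. These shortcomings are usually attributed to its use of linear minimization in place of projection. We ask how much of the gap remains when the method may do anything with the feasible set, but does not know $B$.

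**Contributions.** We prove that the dimension-free minimax error for an unknown norm is, up to absolute constants,

$$
\min_{1\le k\le N}\Big\{\frac{HD^{1+\nu}}{k^\nu\min\{1/\nu,\ \log_2(2k)\}}+\sigma D\sqrt{\frac kN}\Big\}. \tag{1.2}
$$

The result has four parts.

1. In Section 3, we introduce harmonic averaging, an online procedure based on linear minimization. After $m$ steps, its average regret is $O(1/\log m)$ in every Euclidean norm simultaneously.
2. In Section 4, we use it to attain (1.2). In particular, we obtain an affine-invariant method with a dimension-free rate for nonsmooth problems.
3. In Section 5, we remove the need to know $\nu$, $H$, $\sigma$ and $D$, at the cost of replacing $\sigma$ by $\sigma\log_2N$.
4. In Section 6, we prove the matching lower bound. It applies to randomized methods that know these four constants, have unlimited computing power, and may query infeasible points.

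**Table 1.1:** Oracle calls needed for expected accuracy $\epsilon\le cHD^{1+\nu}$, where $c$ is a small absolute constant and $V:=\sigma^2D^2/\epsilon^2$. Constant factors, which may depend on $\nu$, are omitted. The last column is tight in the worst case over domains and dimensions.

| Smoothness | Known norm [23] | Unknown norm (this paper) |
|---|---|---|
| $\nu=1$ | $(HD^2/\epsilon)^{1/2}+V$ | $(HD^2/\epsilon)(1+V)$ |
| $0<\nu<1$ | $(HD^{1+\nu}/\epsilon)^{2/(1+3\nu)}+V$ | $(HD^{1+\nu}/\epsilon)^{1/\nu}(1+V)$ |
| $\nu=0$ | $(HD/\epsilon)^2+V$ | $2^{\Theta(HD/\epsilon)}(1+V)$ |

## 2 Preliminaries

**Notation.** We write $|\cdot|$ for the standard Euclidean norm. A matrix $B\succ0$ defines the norm $\|x\|=\langle Bx,x\rangle^{1/2}$ and its dual $\|s\|_*=\langle s,B^{-1}s\rangle^{1/2}$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

For $\nu\in[0,1]$ and real $k\ge1$, with the convention $1/0=\infty$, put

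$$
\lambda_\nu(k):=\min\{1/\nu,\ \log_2(2k)\},\qquad \phi_\nu(k):=k^\nu\lambda_\nu(k).
$$

Both functions are continuous and nondecreasing in $k$. Since $\nu^{-\nu}\le e^{1/e}$ and $1+\log_2a\le2a$, we have

$$
1\le\lambda_\nu(k)\le2k,\qquad \lambda_\nu(k)^\nu\le\tfrac32,\qquad \phi_\nu(ak)\le2a^2\phi_\nu(k)\quad(a\ge1). \tag{2.1}
$$

**Problem Formulation.** We study the problem

$$
F^*:=\min_{x\in Q}\,[F(x):=f(x)+\psi(x)],\qquad Q:=\operatorname{dom}\psi. \tag{2.2}
$$

Here $f:\mathbb R^d\to\mathbb R$ is convex, and $\psi$ is a known proper closed convex function with bounded domain. Let $x^*$ be a solution. We fix a measurable selection

$$
\operatorname{Lmo}_\psi(g)\in\operatorname*{argmin}_y\{\langle g,y\rangle+\psi(y)\}.
$$

A call to the stochastic oracle $\hat g$ at $x$ returns $g(x,\xi)$ for a fresh independent sample $\xi$. Its mean is a subgradient $\nabla f(x)$. We write $g\cong\hat g_b(x)$ for the average of $b$ calls.

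**Assumption 2.1.** There exists $B\succ0$ such that, in the corresponding norms:

1. $\|x-y\|\le D$ for all $x,y\in Q$;
2. $\|\nabla f(x)-\nabla f(y)\|_*\le H\|x-y\|^\nu$ for all $x,y\in\mathbb R^d$ and all subgradients (with $0^0=1$);
3. $\mathbb E\|g(x,\xi)-\nabla f(x)\|_*^2\le\sigma^2$ for all $x\in\mathbb R^d$.

Throughout, $\nu\in[0,1]$, $H,\sigma\ge0$ and $D>0$. Because $B$ can be rescaled, the assumption depends only on $\nu$, $HD^{1+\nu}$ and $\sigma D$.

A *method* makes at most $N$ adaptive, possibly randomized, oracle calls at points of $\mathbb R^d$ and returns $\hat x\in Q$. It may depend arbitrarily on $\psi,N,\nu,H,\sigma,D$, but it is not given $B$. The minimax error is

$$
\operatorname{Err}_N(\nu,H,\sigma,D):=\sup_{d,\psi}\ \inf_{\text{methods}}\ \sup_{(f,\hat g)}\ \big(\mathbb E F(\hat x)-F^*\big),
$$

where $(f,\hat g)$ ranges over the pairs satisfying Assumption 2.1. We denote expression (1.2) by

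$$
R_N(\nu,H,\sigma,D):=\min_{k\in[1,N]}\Big\{\frac{HD^{1+\nu}}{\phi_\nu(k)}+\sigma D\sqrt{\frac kN}\Big\}.
$$

## 3 Main Algorithms and Harmonic Averaging

Without a norm, a gradient cannot be added to a point. We can still average gradients, average points, and pass from gradients to points through $\operatorname{Lmo}_\psi$. Our basic procedure performs both averagings with harmonic weights.

> **Algorithm 3.1** $\operatorname{Harm}_\psi(g_0,m)$
>
> 1. Set $y_0=\operatorname{Lmo}_\psi(g_0)$ and $S=\sum_{j=0}^{m-1}\frac1{j+1/2}$.
> 2. For $t=1,\dots,m$:
>    - play $v_t=y_0+\frac1S\sum_{s=1}^{t-1}\frac{y_s-y_0}{t-s-1/2}$ and receive a vector $g_t$;
>    - set $y_t=\operatorname{Lmo}_\psi\big(g_0+\frac1S\sum_{s=1}^{t}\frac{g_s-g_0}{t-s+1/2}\big)$.

Each $v_t$ is a convex combination of $y_0,\dots,y_{t-1}$ and is therefore feasible. The following estimate, proved in Appendix A, is the only other property of the procedure that we use.

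**Theorem 3.1.** For any vectors $g_0,\dots,g_m$, any $u\in Q$, and any Euclidean norm in which $Q$ has diameter at most $D$, Algorithm 3.1 satisfies

$$
\frac1m\sum_{t=1}^m\big[\langle g_t,v_t-u\rangle+\psi(v_t)-\psi(u)\big]\le\frac{8D}{\log_2(2m)}\Big(\frac1m\sum_{t=1}^m\|g_t-g_0\|_*^2\Big)^{1/2}. \tag{3.1}
$$

Up to sign, the two sets of weights are the lower and upper triangular parts of the matrix $[1/(t-s-\frac12)]$. Each part has row sums as large as $S\asymp\log m$, whereas the whole matrix has norm at most $\pi$ by Hilbert's inequality. Apart from a boundary term, the regret involves only the whole matrix, divided by $S$.

The same fact underlies the classical lower bound for triangular truncation [17]. A related connection between adaptive regret and martingale transforms is due to Foster, Rakhlin and Sridharan [9], whose algorithms are built for a given norm.

To exploit smoothness, we apply Algorithm 3.1 to contracted copies of $Q$. This outer loop is the contracting-point scheme of Doikov and Nesterov [7].

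> **Algorithm 3.2** $\operatorname{HarmFw}_{\hat g,\psi}(x_0,K,m,b)$, where $x_0\in Q$
>
> 1. For $i=0,\dots,K-1$:
>    - set $\tau_i=\frac2{i+2}$ and $g_0\cong\hat g_b(x_i)$;
>    - run $\operatorname{Harm}_\psi(g_0,m)$, answering each $v_t$ by $g_t\cong\hat g_b(z_t)$, where $z_t=(1-\tau_i)x_i+\tau_iv_t$;
>    - set $x_{i+1}=\frac1m\sum_{t=1}^mz_t$.
> 2. Return $x_K$.

For $m=1$, we have $v_1=y_0$, and the iterates are those of the mini-batch Frank–Wolfe method.

## 4 Efficiency Estimates

The proofs for this section and the next are in Appendix B.

**Theorem 4.1.** Under Assumption 2.1, for any integers $K,m,b\ge1$, Algorithm 3.2 makes $K(m+1)b$ oracle calls and satisfies

$$
\mathbb EF(x_K)-F^*\le\frac8{\log_2(2m)}\Big[\Big(\frac4{K+1}\Big)^\nu HD^{1+\nu}+\frac{2\sigma D}{\sqrt b}\Big]. \tag{4.1}
$$

For $\nu=0$, the choice $K=b=1$, $m=N-1$ gives error $O((H+\sigma)D/\log N)$ without any knowledge of the problem. Earlier projection-free methods for nonsmooth problems, such as [14], have polynomial rates, but they regularize or smooth in a prescribed norm. To our knowledge, (4.1) is the first dimension-free convergence guarantee for nonsmooth problems that holds on every bounded domain for all Euclidean norms at once.

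**Theorem 4.2.** For every $N\ge2$, there are $K,m,b$, depending only on $N,\nu,H,\sigma,D$, such that Algorithm 3.2 makes at most $N$ oracle calls and, under Assumption 2.1,

$$
\mathbb EF(x_K)-F^*\le C\,R_N(\nu,H,\sigma,D).
$$

If $\nu>0$ is fixed and $C$ may depend on $\nu$, then $m=1$ suffices. That case is essentially the known analysis of Frank–Wolfe [15, 22]. Harmonic averaging supplies the case $\nu=0$ and makes the constant uniform as $\nu\to0$.

## 5 A Method without Problem Constants

We next run Algorithm 3.2 on a small grid of parameters and optimize over the convex hull of the results. This last problem has few variables, so the standard norm on the weights is adequate, and we can use UniFastSgd from [23].

> **Algorithm 5.1** $\operatorname{UniFw}_{\hat g,\psi}(x_0,N)$, where $x_0\in Q$ and $N\ge16$
>
> 1. For integers $i,j\ge0$, set $m_j=2^{2^j-1}$ and $K_{ij}=\big\lfloor\frac N{16(i+1)^22^{i+j}m_j}\big\rfloor$.
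> 2. For every pair with $K_{ij}\ge1$, run $\operatorname{HarmFw}_{\hat g,\psi}(x_0,K_{ij},m_j,2^i)$. Call the outputs $x^1,\dots,x^J$, and let $X$ be the matrix with columns $x^l-x^1$.
> 3. Run $\lfloor N/4\rfloor$ iterations of UniFastSgd on $\omega\mapsto f(x^1+X\omega)+\sum_l\omega_l\psi(x^l)$ over the probability simplex in $\mathbb R^J$. Use the standard norm, the diameter $\sqrt2$, and the oracle $X^\top g(x^1+X\omega,\xi)$.
> 4. Return $\hat x=\sum_l\omega_lx^l$ for the resulting $\omega$.

**Theorem 5.1.** Algorithm 5.1 makes at most $N$ oracle calls. For every $(\nu,H,\sigma,D)$ for which Assumption 2.1 holds,

$$
\mathbb EF(\hat x)-F^*\le C\,R_N(\nu,H,\sigma\log_2N,D).
$$

With exact gradients, the only price for not knowing the constants is thus an absolute factor.

## 6 Lower Complexity Bounds

The rate $R_N$ cannot be improved. The proof is in Appendix C.

**Theorem 6.1.** For every $N\ge1$ and every $(\nu,H,\sigma,D)$, there is a polytope $Q\subset\mathbb R^d$, with $d\le CN^5$, that has the following property. Let $\psi$ be its indicator function. For every method making $N$ oracle calls, some pair $(f,\hat g)$ satisfying Assumption 2.1 gives

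$$
\mathbb EF(\hat x)-F^*\ge c\,R_N(\nu,H,\sigma,D).
$$

Together with Theorem 4.2, this gives our main result.

**Corollary 6.2.** For all $N\ge2$ and all $(\nu,H,\sigma,D)$,

$$
c\,R_N(\nu,H,\sigma,D)\le\operatorname{Err}_N(\nu,H,\sigma,D)\le C\,R_N(\nu,H,\sigma,D).
$$

Both terms in (1.2) are at most $\epsilon$ exactly when $\phi_\nu(k)\ge HD^{1+\nu}/\epsilon$ and $N\ge k\sigma^2D^2/\epsilon^2$. Together with $k\le N$, this yields Table 1.1.

Two kinds of optimality results for Frank–Wolfe were known. Jaggi [16] and Lan [18] bound the number of linear minimizations, so their bounds do not apply to methods that use projections. Guzmán and Nemirovski [13] bound the number of gradients for arbitrary methods, but measure smoothness in non-Euclidean norms such as $\ell_\infty$. Theorem 6.1 places no restriction on access to $Q$, and each of its instances could be solved at the Euclidean rate (1.1) if its norm were revealed.

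In our construction, $Q$ is the convex hull of points indexed by the branches of a tree, and the objective depends on one hidden branch. For each branch there is a norm in which that objective is well behaved and all of $Q$ is small. Nevertheless, a method can discover the branch only one node at a time.

Several ingredients are borrowed. The objective is a smoothed version of the maximum function of Nemirovski and Yudin [20], in the spirit of [13]. Revealing each new direction with a small probability is the technique of Arjevani et al. [1]. The dyadic norm is a weighted form of the binary-tree factorization of prefix sums [4]. Trees that are badly behaved although their branches are tame are familiar from the James tree space [3].

## 7 Conclusions

The norm plays a different role from the other inputs of a universal method. Smoothness and noise level can be left unspecified at constant cost. On general domains in high dimension, leaving the norm unspecified reduces the optimal rate to that of Frank–Wolfe, and to a logarithmic rate for nonsmooth problems.

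Our lower bounds concern worst-case domains and do not exclude better rates on particular sets or in small dimension. We do not know whether the factor $\log_2N$ in Theorem 5.1 is necessary. We also leave open the optimal rates for finite sums and under the approximately smooth variance condition of [23].

## A Proofs for Section 3

**Lemma A.1 (Hilbert's inequality).** For any Euclidean norm and any $h_1,\dots,h_m,w_1,\dots,w_m\in\mathbb R^d$,

$$
\Big|\sum_{s,t=1}^m\frac{\langle h_t,w_s\rangle}{t-s-1/2}\Big|\le\pi\Big(\sum_t\|h_t\|_*^2\Big)^{1/2}\Big(\sum_s\|w_s\|^2\Big)^{1/2}.
$$

*Proof.* Replacing $h_t$ by $B^{-1/2}h_t$ and $w_s$ by $B^{1/2}w_s$, we may assume that $B=I$. For every integer $n$,

$$
\frac1{n-1/2}=\frac1{2\mathrm i}\int_0^{2\pi}e^{\mathrm i(n-1/2)\theta}\,d\theta.
$$

Extend the pairing bilinearly to $\mathbb C^d$. The sum then equals

$$
\frac1{2\mathrm i}\int_0^{2\pi}e^{-\mathrm i\theta/2}\Big\langle\sum_th_te^{\mathrm it\theta},\sum_sw_se^{-\mathrm is\theta}\Big\rangle\,d\theta.
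$$

The Cauchy–Schwarz inequality and Parseval's identity finish the proof. ∎

*Proof of Theorem 3.1.* Put $h_t=g_t-g_0$ and

$$
\Psi(y)=\psi(y)-\psi(y_0)+\langle g_0,y-y_0\rangle.
$$

Then $\Psi$ is convex, $\Psi\ge0$ and $\Psi(y_0)=0$. The sum on the left of (3.1) is

$$
\mathcal R=\sum_{t=1}^m\big[\langle h_t,v_t-u\rangle+\Psi(v_t)-\Psi(u)\big].
$$

By convexity and nonnegativity of $\Psi$,

$$
\sum_{t=1}^m\Psi(v_t)\le\frac1S\sum_{s=1}^m\Psi(y_s)\sum_{t=s+1}^m\frac1{t-s-1/2}\le\sum_{s=1}^m\Psi(y_s). \tag{A.1}
$$

The point $y_s$ minimizes $\Psi(y)+\frac1S\sum_{t=1}^s\frac{\langle h_t,y\rangle}{s-t+1/2}$. Comparing it with $u$ gives

$$
\Psi(y_s)-\Psi(u)\le\frac1S\sum_{t=1}^s\frac{\langle h_t,y_s-u\rangle}{t-s-1/2}. \tag{A.2}
$$

With $\rho_t=\sum_{j=t-1}^{m-1}\frac1{j+1/2}$, the definition of $v_t$ reads

$$
S(v_t-u)=\rho_t(y_0-u)+\sum_{s=1}^{t-1}\frac{y_s-u}{t-s-1/2}. \tag{A.3}
$$

The pairs with $t\le s$ occur in (A.2), and those with $t>s$ occur in (A.3). Combining (A.1)–(A.3) therefore gives

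$$
S\mathcal R\le\sum_{t=1}^m\rho_t\langle h_t,y_0-u\rangle+\sum_{s,t=1}^m\frac{\langle h_t,y_s-u\rangle}{t-s-1/2}.
$$

Moreover,

$$
\sum_{t=1}^m\rho_t^2=\sum_{i,j=0}^{m-1}\frac{\min\{i,j\}+1}{(i+\frac12)(j+\frac12)}\le\sum_{i,j=0}^{m-1}\frac2{\max\{i,j\}+\frac12}=4m.
$$

By Cauchy–Schwarz and Lemma A.1,

$$
S\mathcal R\le(2+\pi)D\sqrt m\,\Big(\sum_t\|h_t\|_*^2\Big)^{1/2}.
$$

Finally, $S\ge\int_{1/2}^{m+1/2}\frac{dx}x\ge\ln(2m)$ and $(2+\pi)/\ln2<8$. ∎

## B Proofs for Sections 4 and 5

*Proof of Theorem 4.1.* Fix an outer iteration $i$, and write $\tau=\tau_i$ and $z^*=(1-\tau)x_i+\tau x^*$. Convexity gives $f(z_t)\le f(z^*)+\tau\langle\nabla f(z_t),v_t-x^*\rangle$. Applying convexity also to $f(z^*)$ and $\psi(z_t)$, we get

$$
F(z_t)-F^*\le(1-\tau)[F(x_i)-F^*]+\tau\big[\langle\nabla f(z_t),v_t-x^*\rangle+\psi(v_t)-\psi(x^*)\big].
$$

The point $v_t$ is determined before $g_t$ is drawn, so $\nabla f(z_t)$ can be replaced by $g_t$ in expectation. Since $\|z_t-x_i\|\le\tau D$, Minkowski's inequality gives

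$$
(\mathbb E\|g_t-g_0\|_*^2)^{1/2}\le H(\tau D)^\nu+2\sigma/\sqrt b.
$$

Let $e_i=\mathbb EF(x_i)-F^*$. Averaging over $t$ and using Theorem 3.1 and Jensen's inequality, we obtain

$$
e_{i+1}\le(1-\tau_i)e_i+\frac{8\tau_i}{\log_2(2m)}\Big[\tau_i^\nu HD^{1+\nu}+\frac{2\sigma D}{\sqrt b}\Big].
$$

Put $A_i=i(i+1)/2$, so that $A_{i+1}(1-\tau_i)=A_i$ and $A_{i+1}\tau_i=i+1$. Multiply by $A_{i+1}$, sum over $i<K$, and divide by $A_K$. The weights $(i+1)/A_K$ sum to one, and by concavity

$$
\sum_{i<K}\frac{i+1}{A_K}\tau_i^\nu\le\Big(\frac{2K}{A_K}\Big)^\nu=\Big(\frac4{K+1}\Big)^\nu.
$$

This proves (4.1). ∎

*Proof of Theorem 4.2.* Let $k$ attain the minimum in $R_N$. Put $n=\lfloor N/2\rfloor$, $k'=\min\{\lfloor k\rfloor,n\}$ and $\lambda=\lambda_\nu(k')$. Then $n\ge N/3$ and $k/3\le k'\le k$. Choose

$$
m=2^{\lfloor\lambda\rfloor-1},\qquad K=\lfloor k'/m\rfloor,\qquad b=\lfloor n/k'\rfloor.
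$$

We have $m\le k'$, $m^\nu\le2$, $\log_2(2m)\ge\lambda/2$ and $b\ge N/(6k)$. The number of calls is at most $2k'b\le N$. Since $K+1\ge k'/m$, Theorem 4.1 bounds the error by

$$
\frac{128HD^{1+\nu}}{\phi_\nu(k')}+16\sigma D\sqrt{\frac{6k}N}.
$$

It remains to note that $\phi_\nu(k)\le18\phi_\nu(k')$ by (2.1). ∎

*Proof of Theorem 5.1.* Step 2 makes at most $\sum_{i,j}\frac N{8(i+1)^22^j}\le N/2$ calls. Step 3 makes two calls per iteration, hence at most $N/2$ calls. Every pair used has $i+j\le\log_2N-4$, so $1\le J\le\log_2^2N\le N$.

*One candidate is good.* Fix $k\in[1,N]$, and put $k_i=\frac N{16(i+1)^22^i}$. Take the largest $i$ with $k_i\ge\max\{1,k/16\}$, which exists because $N\ge16$. Since $k_i\le8k_{i+1}$, we have $k_i\le8k$, and hence

$$
2^i\ge\frac N{128k\log_2^2N}.
$$

Put $\lambda=\lambda_\nu(k_i)$, and take the largest $j\ge0$ with $2^{j+1}-1\le\lambda$. Then $\log_2(2m_j)=2^j\ge\lambda/4$. Using $j\le2^j-1$, we also get

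$$
2^jm_j\le2^{\lambda-1}\le\min\{k_i,2^{1/\nu}\}.
$$

Thus $K_{ij}=\lfloor k_i/(2^jm_j)\rfloor\ge1$ and $(K_{ij}+1)^\nu\ge k_i^\nu/2$. By (4.1) and (2.1), this candidate has expected error at most

$$
C\Big[\frac{HD^{1+\nu}}{\phi_\nu(k)}+\sigma D\log_2N\sqrt{\frac kN}\Big]. \tag{B.1}
$$

*Step 3 loses little.* We use Theorem 4.3 of [23] (arXiv version), together with the Hölder example in Section 2 of that paper. They state the following. Suppose Assumption 2.1 holds with constants $H',\sigma',D'$ in the norm given to UniFastSgd. Then, for every $\delta>0$, its expected error after $n$ iterations is at most

$$
C\Big(\frac{LD'^2}{n^2}+n\delta+\frac{\sigma'D'}{\sqrt n}\Big),\qquad L=\delta^{-\frac{1-\nu}{1+\nu}}H'^{\frac2{1+\nu}}.
$$

Taking $\delta=H'D'^{1+\nu}n^{-3(1+\nu)/2}$, or $\delta\to0$ if $H'=0$, gives (1.1).

Condition on the candidates. Since $\|X\omega\|\le\sqrt JD|\omega|$, the problem in Step 3 has constants $H'=H(\sqrt JD)^{1+\nu}$, $\sigma'=\sqrt JD\sigma$ and $D'=\sqrt2$. Its expected error is therefore at most

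$$
C\Big[\frac{HD^{1+\nu}}{N^\nu}\Big(\frac JN\Big)^{\frac{1+\nu}2}+\sigma D\sqrt{\frac JN}\Big].
$$

We have $(J/N)^{(1+\nu)/2}\le\log_2N/\sqrt N\le C/\log_2(2N)$, so this error is also bounded by (B.1).

The objective of Step 3 is at least $F(\sum_l\omega_lx^l)$, and its minimum is at most $\min_lF(x^l)$. Adding the two errors and minimizing over $k$ proves the theorem. ∎

## C Proofs for Section 6

The main work is in the following proposition.

**Proposition C.1.** Let $N\ge1$ and $\nu\in[0,1]$. Let $\ell=2^n\le8N$ for an integer $n\ge0$, and put $\lambda=\lambda_\nu(\ell)$ and $d=2^{15}(N+1)\ell^4$. There are a polytope $Q\subset\mathbb R^d$ and a finite family of pairs $(f,\hat g)$ with the following properties.

1. Every pair satisfies Assumption 2.1 with constants $H_0,\sigma_0,D_0$ such that
$$
H_0D_0^{1+\nu}\le C\phi_\nu(\ell),\qquad \sigma_0D_0\le60\sqrt{\lambda N/\ell}.
$$
If $\ell\ge4N$, then $\sigma_0=0$.
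2. Every method making $N$ calls has $\mathbb Ef(\hat x)-\min_Qf\ge1/5$ for some pair in the family.

We prove it in Sections C.1–C.5, using the parameters

$$
\gamma=\frac1{4\ell},\qquad \eta=\frac1{8\ell^{3/2}},\qquad \theta=\frac1{64\ell^{3/2}},\qquad p=\min\Big\{1,\frac\ell{4N}\Big\}.
$$

### C.1 Feasible Set

Consider the complete $d$-ary tree of depth $\ell$. We label its non-root nodes by unit vectors in $\mathbb R^d$ so that:

- (a) the labels of the children of each internal node form an orthonormal basis;
- (b) the labels $u,u'$ of any two distinct nodes satisfy $|\langle u,u'\rangle|\le\eta$.

To see that this is possible, choose the bases independently and uniformly at random. Siblings then have orthogonal labels. Any other two labels are independent and uniform on the sphere, so they violate (b) with probability at most $2e^{-d\eta^2/2}$ [2, Lemma 2.2]. There are at most $2d^{2\ell}$ pairs, and $d\le2^{27}(N+1)^5$. The total probability of failure is thus at most

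$$
4d^{2\ell}e^{-d\eta^2/2}=4\big(d^2e^{-256(N+1)}\big)^\ell<1.
$$

Fix such a labeling. A *branch* is the sequence $(u_1,\dots,u_\ell)$ of labels on a path from the root to a leaf. Define

$$
Q=\operatorname{conv}\{u_1+\dots+u_\ell:\ (u_1,\dots,u_\ell)\text{ is a branch}\}.
$$

By (b), $|x|^2\le\ell+\ell^2\eta\le2\ell$ on $Q$.

The family contains one pair $(f,\hat g)$ for each branch. In Sections C.2–C.4, we fix a branch and put $u_0=0$.

### C.2 The Hidden Norm

For $\delta\in\mathbb R^\ell$, let $U\delta=\sum_{t=1}^\ell\delta_t(u_t-u_{t-1})$. For $0\le j\le n$, let $\mathcal D_j$ be the partition of $\{1,\dots,\ell\}$ into consecutive blocks of length $2^j$. The indicator vector of a block $I=\{s+1,\dots,t\}$ satisfies $U\mathbf 1_I=u_t-u_s$. Define a Euclidean norm by

$$
\|h\|^2=\frac{|h|^2}\ell+\sum_{j=0}^n2^{-\nu j/2}\sum_{I\in\mathcal D_j}\langle U\mathbf 1_I,h\rangle^2. \tag{C.1}
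$$

Since $n+1=\log_2(2\ell)$ and $1-2^{-\nu/2}\ge\nu/4$, we have

$$
\sum_{j=0}^n2^{-\nu j/2}\le4\lambda. \tag{C.2}
$$

**Lemma C.2.** The diameter of $Q$ in the norm (C.1) is at most $D_0:=10\sqrt\lambda$.

*Proof.* Let $y$ be the sum along a branch that shares exactly its first $t_0$ nodes with ours. By (b), for $0\le t\le\ell$,

$$
\langle u_t,y\rangle=\mathbf 1[1\le t\le t_0]+\varepsilon_t,\qquad|\varepsilon_t|\le\ell\eta.
$$

The indicator sequence has at most two jumps. At each level $j$, it therefore has a nonzero increment over at most two blocks, and these increments are $\pm1$. The sequence $\varepsilon$ has increments of size at most $2\ell\eta$, and there are fewer than $2\ell$ blocks in total. The triangle inequality and (C.2) give

$$
\|y\|\le\sqrt2+\sqrt{8\lambda}+2\ell\eta\sqrt{2\ell}\le5\sqrt\lambda.
$$

The same bound holds on $Q$ by convexity. ∎

Let $\mathcal M=\{\beta\in\mathbb R^\ell:1\ge\beta_1\ge\dots\ge\beta_\ell\ge0\}$, and put $\Gamma(\delta)=\|U\delta\|_*+|\delta_1|$.

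**Lemma C.3.** For all $\delta\in\mathbb R^\ell$, we have $\Gamma(\delta)\le2|\delta|$. If $\delta\in\mathcal M-\mathcal M$, then

$$
\Gamma(\delta)^{1+\nu}\le(6\sqrt\lambda)^{1+\nu}|\delta|^{2\nu}.
$$

*Proof.* The term $j=0$ of (C.1) gives $\langle U\delta,h\rangle\le|\delta|\,\|h\|$, which proves the first claim. Put $r=|\delta|^2$. If $r\le1$, the second claim follows from the first, because $(1+\nu)/2\ge\nu$. Assume that $r>1$.

For a block $I$, let $\alpha_I$ be the mean of $\delta$ on $I$ minus its mean on the parent block of $I$. For the top block, let $\alpha_I$ be the mean itself. Then $\delta=\sum_I\alpha_I\mathbf 1_I$, and the contributions of different levels are orthogonal. Put $E_j=\sum_{I\in\mathcal D_j}\alpha_I^2$. Orthogonality and Cauchy–Schwarz give

$$
\sum_j2^jE_j=r,\qquad\|U\delta\|_*^2\le\sum_j2^{\nu j/2}E_j.
$$

Now consider the same coefficients for a vector $\beta\in\mathcal M$. Each of the two children of a block has a coefficient of size at most half the oscillation of $\beta$ on that block. By monotonicity, the oscillations on disjoint blocks sum to at most 1. Hence the absolute values of the coefficients of $\beta$ sum to at most 1 at every level, including the top one.

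By linearity, the corresponding sums for $\delta$ are at most 2, so $E_j\le4$. Using (C.2), we obtain

$$
\|U\delta\|_*^2\le4\sum_{j\le n,\ 2^j\le r}2^{\nu j/2}+r^{\nu/2-1}\sum_{j\le n,\ 2^j>r}2^jE_j\le(16\lambda+1)r^{\nu/2}.
$$

Since $|\delta_1|\le1$, this gives $\Gamma(\delta)\le6\sqrt\lambda\,r^{\nu/4}$. Raise it to the power $1+\nu\le2$. ∎

### C.3 Objective Function

Define

$$
a_0(x)=\sqrt{1+\frac{|x|^2}{8\ell}}-1,\qquad a_t(x)=1-\langle u_t,x\rangle\quad(1\le t\le\ell).
$$

With the conventions $\beta_0=1$ and $\beta_{\ell+1}=0$, let

$$
f(x)=\max_{\beta\in\mathcal M}\Big\{\sum_{t=0}^\ell(\beta_t-\beta_{t+1})a_t(x)-\gamma\sum_{t=1}^\ell\Big(\beta_t+\frac{\beta_t^2}2\Big)\Big\}. \tag{C.3}
$$

The weights $\beta_t-\beta_{t+1}$ are nonnegative and sum to one. Hence $f$ is convex and $f\le\max_ta_t$.

Put $w_t(x)=a_t(x)-a_{t-1}(x)$. The expression in braces equals

$$
a_0(x)+\sum_{t=1}^\ell\Big[\beta_t(w_t(x)-\gamma)-\frac\gamma2\beta_t^2\Big]. \tag{C.4}
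$$

Its unique maximizer $\beta(x)$ is the standard projection of $w(x)/\gamma-\mathbf 1$ onto $\mathcal M$. By Danskin's theorem, $f$ is differentiable, with

$$
\nabla f(x)=G(x,\beta(x)),\qquad G(x,\beta):=(1-\beta_1)\nabla a_0(x)-U\beta.
$$

**Lemma C.4.** In the norm (C.1), the gradient of $f$ is $\nu$-Hölder with constant $H_0:=2(6\sqrt\lambda)^{1+\nu}(4\ell)^\nu$.

*Proof.* We have $|\nabla a_0|\le(8\ell)^{-1/2}$, $0\preceq\nabla^2a_0\preceq I/(8\ell)$ and $\|h\|\ge|h|/\sqrt\ell$. Therefore

$$
\|\nabla a_0(x)\|_*\le\tfrac12,\qquad\|\nabla a_0(x)-\nabla a_0(y)\|_*\le\min\{1,\|x-y\|\}\le\|x-y\|^\nu. \tag{C.5}
$$

Let $\delta=\beta(x)-\beta(y)$. Firm nonexpansiveness of the projection gives

$$
\gamma|\delta|^2\le\langle\delta,w(x)-w(y)\rangle=-\langle U\delta,x-y\rangle-\delta_1[a_0(x)-a_0(y)]\le\Gamma(\delta)\|x-y\|.
$$

Substituting this into Lemma C.3, and dividing by $\Gamma(\delta)^\nu$ when $\Gamma(\delta)>0$, we get

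$$
\Gamma(\delta)\le(6\sqrt\lambda)^{1+\nu}(4\ell)^\nu\|x-y\|^\nu.
$$

By (C.5), $\|\nabla f(x)-\nabla f(y)\|_*\le\Gamma(\delta)+\|x-y\|^\nu$, which proves the claim. ∎

By (2.1), $H_0D_0^{1+\nu}=2(60\lambda)^{1+\nu}(4\ell)^\nu\le C\phi_\nu(\ell)$, as required.

At $y=u_1+\dots+u_\ell$, we have $a_0(y)\le|y|^2/(16\ell)\le1/8$ and $a_t(y)\le\ell\eta\le1/8$ for $t\ge1$. Hence $\min_Qf\le1/8$. On the other hand, taking $\beta=\mathbf 1$ in (C.3) gives $f(x)\ge a_\ell(x)-3/8$. Since $\theta\sqrt{2\ell}\le1/8$, it follows that

$$
x\in Q,\quad|\langle u_\ell,x\rangle|\le\theta|x|\quad\Longrightarrow\quad f(x)-\min_Qf\ge\tfrac38. \tag{C.6}
$$

### C.4 Stochastic Oracle

With the convention $\max\emptyset=0$, let

$$
t(x)=1+\max\{s\in\{1,\dots,\ell\}:|\langle u_s,x\rangle|>\theta|x|\}.
$$

Let $\mathcal M_t=\{\beta\in\mathcal M:\beta_s=0\text{ for }s>t\}$. For $1\le t\le\ell$, define three vectors:

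- $\beta^t(x)$ maximizes (C.4) over $\mathcal M_t$;
- $\tilde\beta^t(x)$ does the same after $a_t(x)$ is replaced by 1;
- $\bar\beta^t(x)$ is $\tilde\beta^t(x)$ with its $t$-th coordinate set to zero.

Put $G_t^1(x)=G(x,\beta^t(x))$ and $G_t^0(x)=G(x,\bar\beta^t(x))$. By construction, $G_t^1$ depends on the branch only through $u_1,\dots,u_t$, and $G_t^0$ only through $u_1,\dots,u_{t-1}$.

**Lemma C.5.** If $t=t(x)\le\ell$, then $G_t^1(x)=\nabla f(x)$ and $\|G_t^1(x)-G_t^0(x)\|_*\le3$.

*Proof.* Suppose first that $|x|\le8\sqrt\ell$. Then $|a_s(x)-1|\le\gamma/2$ for all $s\ge t$, so $w_s(x)\le\gamma$ for all $s>t$. Setting the coordinates $s>t$ to zero preserves membership in $\mathcal M$ and does not decrease (C.4). By uniqueness, $\beta(x)=\beta^t(x)$.

Replacing $a_t(x)$ by 1 changes $w_t(x)$ by at most $\gamma/2$ and leaves $w_1,\dots,w_{t-1}$ unchanged. Nonexpansiveness of the projection gives $|\beta^t-\tilde\beta^t|\le1/2$, so $|\beta^t-\bar\beta^t|\le3/2$. By (C.5) and Lemma C.3,

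$$
\|G_t^1(x)-G_t^0(x)\|_*\le\Gamma(\beta^t-\bar\beta^t)\le3.
$$

Suppose now that $|x|>8\sqrt\ell$. Then

$$
a_0(x)\ge\frac{|x|}{\sqrt{8\ell}}-1\ge1+\theta|x|\ge\max\{1,a_t(x),\dots,a_\ell(x)\}.
$$

In (C.3), replace $\beta_s$ by $\max\{\beta_s-\beta_t,0\}$ for every $s\ge1$. This moves all the weight of $a_t,\dots,a_\ell$ to $a_0$ and does not increase the penalty. The maximizers $\beta(x)$, $\beta^t(x)$ and $\tilde\beta^t(x)$ therefore all lie in $\mathcal M_{t-1}$, where their objectives agree. Hence they coincide, and $G_t^0(x)=G_t^1(x)=\nabla f(x)$. ∎

Let $\xi$ be a Bernoulli variable with mean $p$. If $t=t(x)\le\ell$, define

$$
g(x,\xi)=G_t^0(x)+\frac\xi p\big[G_t^1(x)-G_t^0(x)\big]. \tag{C.7}
$$

If $t(x)=\ell+1$, let $g(x,\xi)=\nabla f(x)$. By Lemma C.5, this oracle is unbiased, and its variance is at most

$$
\sigma_0^2:=9(1-p)/p\le36N/\ell.
$$

Thus $\sigma_0D_0\le60\sqrt{\lambda N/\ell}$, and $\sigma_0=0$ when $\ell\ge4N$. This proves part 1 of Proposition C.1.

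### C.5 The Branch Is Discovered Slowly

Choose the branch uniformly at random. We may assume that the method makes exactly $N$ calls. Let $\xi_1,\dots,\xi_N$ be the oracle's samples, and put $c_i=\xi_1+\dots+\xi_{i-1}$.

Since $pN\le\ell/4$, Markov's inequality gives $c_{N+1}<\ell$ with probability at least $3/4$. Condition on such samples and on the method's internal randomness. The branch is still uniform.

Consider an auxiliary run of the method. Its $i$-th call, at a point $x$, is answered by formula (C.7) with $\xi=\xi_i$ and

$$
t=1+\max\{s\in\{1,\dots,c_i\}:|\langle u_s,x\rangle|>\theta|x|\}\le c_i+1.
$$

This answer depends only on $x$ and the first $c_i+\xi_i=c_{i+1}$ nodes of the branch. Let $x_1,\dots,x_N$ be the queries in this run, and let $x_{N+1}$ be its output. By induction, $x_i$ is determined by the first $c_i$ nodes.

Let $s>c_i$. Given the first $s-1$ nodes, the point $x_i$ is fixed, and by (a) the vector $u_s$ is a uniform element of an orthonormal basis. Parseval's identity and Markov's inequality give

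$$
\mathbb P\big(|\langle u_s,x_i\rangle|>\theta|x_i|\big)\le\frac1{d\theta^2}=\frac1{8(N+1)\ell}.
$$

With probability at least $7/8$, none of these events occurs for any $i\le N+1$ and $s>c_i$. In that case, the index used in the $i$-th answer equals $t(x_i)$ for every $i$. By induction, the auxiliary run coincides with the true run. Moreover, (C.6) applies to the output, because $c_{N+1}<\ell$.

The expected error, averaged over branches, is therefore at least $\frac34\cdot\frac78\cdot\frac38>\frac15$. Some branch attains this bound, which completes the proof of Proposition C.1. ∎

### C.6 Proof of Theorem 6.1

Multiply the functions and oracles of Proposition C.1 by a common factor, and rescale their norms so that the diameter bound becomes $D$. Take the largest factor for which Assumption 2.1 is guaranteed with the prescribed $H$ and $\sigma$. For every power of two $\ell\le8N$, this gives the lower bound

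$$
c\min\Big\{\frac{HD^{1+\nu}}{\phi_\nu(\ell)},\ \sigma D\sqrt{\frac\ell{\lambda_\nu(\ell)N}}\Big\}, \tag{C.8}
$$

in dimension at most $CN^5$. The second entry is omitted when $\ell\ge4N$.

Write $T_1(k)=HD^{1+\nu}/\phi_\nu(k)$ and $T_2(k)=\sigma D\sqrt{k/N}$. We may assume that $R_N>0$.

*Case 1: $T_1(1)\le T_2(1)$.* Then $R_N\le2\sigma D/\sqrt N$, and the classical two-point argument suffices. Take $Q=[-D/2,D/2]$ and $f(x)=\pm\sigma x/(2\sqrt N)$, with additive $\mathcal N(0,\sigma^2)$ noise.

The two laws of the answers have Kullback–Leibler divergence $1/2$, so their total variation distance is at most $1/2$. For one of the two signs, $f(\hat x)\ge0$ with probability at least $1/4$. The expected error for that sign is at least $\sigma D/(16\sqrt N)$.

*Case 2: $T_1(1)>T_2(1)$.* Let $k$ be the largest point of $[1,N]$ with $T_1(k)\ge T_2(k)$. Then $R_N\le2T_1(k)$. Put $\lambda=\lambda_\nu(k)$, and let $\ell$ be the least power of two with $\ell\ge4\min\{k\lambda,N\}$.

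We have $\ell\le8N$, and (2.1) gives $\ell\le8k\lambda\le16k^2$. Consequently,

$$
\lambda_\nu(\ell)\le5\lambda,\qquad\ell^\nu\le12k^\nu,\qquad\phi_\nu(\ell)\le60\phi_\nu(k).
$$

The first entry of (C.8) is thus at least $T_1(k)/60$.

If $k\lambda\ge N$, then $\ell\ge4N$ and there is no second entry. Otherwise $k<N$, so $T_1(k)=T_2(k)$ by continuity. In this case $\ell/\lambda_\nu(\ell)\ge4k/5$, and the second entry is at least $\sqrt{4/5}\,T_1(k)$. In both situations, (C.8) is at least $cR_N$. ∎

**Remark C.6.** For $\sigma=0$, Theorem 6.1 remains true if the oracle also returns $f(x)$. In this case we take $\ell\in[4N,8N)$, so $p=1$. By the proof of Lemma C.5, $f(x)$ equals the maximum of (C.4) over $\mathcal M_{t(x)}$ whenever $t(x)\le\ell$. This value depends only on $u_1,\dots,u_{t(x)}$, so the argument of Section C.5 is unchanged.
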